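\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mm}[3]{\langle #1,#2,#3\rangle}

\begin{document}
\title{Graph Expansion Does Not Determine the Communication Costs of\\ Hybrid Fast Rectangular Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph expansion gives tight communication lower bounds for many algorithms that apply one fast matrix multiplication base case recursively. Ballard, Demmel, Holtz, Lipshitz and Schwartz (2012) left open the case of hybrid algorithms, whose recursive calls choose among several rectangular base cases. We show that in their model (sequential, without recomputation) the method cannot give tight bounds for all hybrids. Every exact fast base case can be interleaved with classical splitting steps so that the communication cost exceeds, by a power of the fast memory size $M$, every partition bound that ignores precedence constraints. Edge expansion and path routing give bounds of this kind. Up to logarithmic factors, the gap reaches $M^{0.208}$ for Strassen's base case, $M^{1/3-\varepsilon}$ for suitable fast rectangular base cases, and $M^{1/2}$ for a base case that saves no multiplications. We also prove tight bounds for all hybrids of base cases that have connected encoding and decoding graphs, no multiply-copied inputs, and dimensions at least two, however far from square the subproblems are.
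\end{abstract}

\section{Introduction}

Moving data between slow and fast memory often takes longer than the arithmetic performed on it. The amount moved depends on the order of the operations, and a communication lower bound tells us when no better order remains to be found.

For classical matrix multiplication, tight bounds are due to Hong and Kung \cite{HK81}, and Irony, Toledo and Tiskin \cite{ITT04} gave a proof by geometric embedding. Ballard, Demmel, Holtz and Schwartz \cite{BDHS12} treated Strassen's algorithm through the edge expansion of its computational directed acyclic graph (CDAG). With Lipshitz \cite{BDHLS12}, they extended the analysis to the recursive use of one rectangular base case. The first open problem of \cite{BDHLS12} concerns algorithms that choose the base case freely at each recursive step. The obstacle identified there is that the decoding graph loses its regular construction.

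We show that this obstacle can be overcome when the base graphs are connected, and that in general there is a second one which no analysis of expansion can overcome. The CDAG of a hybrid may split into pieces with small boundaries, yet be expensive to compute, because the pieces must wait for each other.

\subsection{Expansion and communication}

The partition argument cuts a computation into segments and charges each for its boundary. Edge expansion and geometric embedding estimate the boundary of an arbitrary set of vertices. So does the path routing method of Scott, Holtz and Schwartz \cite{SHS15}, which handles square base cases with disconnected encoding or decoding graphs. These estimates do not use the fact that an operation is executed after its operands. A second family of proofs uses dominator sets and remains valid when values may be recomputed \cite{HK81,BD17,NS19}.

Outside matrix multiplication, precedence is known to matter. Elango et al.\ \cite{ERPRS14} bound communication by counting the values that are alive at one moment (a \emph{wavefront}). Eyraud-Dubois et al.\ \cite{EILR24} tighten partition bounds using a reduction followed by a broadcast (an \emph{hourglass}). Our separation uses both ideas. Its new ingredient is a way to create such patterns from the recursive steps of any fast base case, while adding almost no expansion.

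\subsection{Hybrid fast rectangular matrix multiplication}

A \emph{base case} $\mm mnp=q$ multiplies an $m\times n$ matrix $A$ by an $n\times p$ matrix $B$, giving $C$, with $q$ products. It is \emph{fast} if $q<mnp$. The \emph{classical steps} are the base cases $\mm d11$, $\mm 1d1$ and $\mm 11d$ that cut one dimension into $d$ parts. In a \emph{hybrid}, every recursive call chooses its own base case from a fixed finite library.

Uniform sequences of square base cases are treated in \cite{BDHS12}. Scott \cite{Scott15} gives a lower bound for all recursive algorithms and shows that it is tight when the steps are square or nearly square. De Stefani \cite{DeS19} gives tight bounds, even with recomputation, for non-uniform square hybrids in which fast $2\times2$ steps are followed by classical multiplication. To our knowledge, tight bounds were not known for arbitrary interleavings of rectangular steps.

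\subsection{Communication model}\label{sec:model}

We use the model of \cite{BDHLS12}. Operands must be in a fast memory of $M$ words. Inputs start, and outputs must end, in an unbounded slow memory. Each vertex of the CDAG is computed exactly once, unless we say otherwise. Let $W(M)$ be the least number of words read and written by a schedule of the given CDAG.

For a set $S$ of operations, let $R_S$ be the set of vertices outside $S$ with a successor in $S$. Let $W_S$ be the set of vertices in $S$ that are outputs or have a successor outside $S$, and put $\partial S=R_S\cup W_S$. For a total order $O$ of the operations, define
\begin{equation}\label{eq:Pi}
\Pi(O,M)=\max\Big\{\,|A|+|B|+|C|,\ \ \max_{\mathcal P}\sum_{S\in\mathcal P}\big(|\partial S|-2M\big)\Big\},
\end{equation}
where $\mathcal P$ ranges over partitions of $O$ into contiguous segments, and $|X|$ is the number of entries of $X$. The \emph{order-free bound} is
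\[
U(M)=\min_O\Pi(O,M),
\]
where the minimum is over \emph{all} total orders, topological or not. We have $U\le W$ (Section~\ref{sec:order}). A partition argument whose boundary estimates hold for arbitrary vertex sets applies to every order, so the bound it proves is at most $U$. This holds whichever subgraph, weights, routing or segment sizes it uses.

Logarithms are binary unless a base is shown. Hidden constants depend only on the library, and $M$ is at least a suitable constant.

\subsection{The communication costs of hybrid algorithms}

Our main result is that any exact fast base case, mixed with classical steps, separates $W$ from $U$.

\begin{theorem}\label{thm:all}
Let $\mm mnp=q$ be an exact base case with $q<mnp$, and let $\gamma=1/\log(q\,mnp\max\{m,p\})$. For every sufficiently large $M$ there is a hybrid of this base case and classical steps, on matrices of size polynomial in $M$, for which
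\begin{equation}\label{eq:gap}
\frac{W(M)}{U(M)}=\Omega\left(\frac{M^{\gamma}}{\log^3M}\right).
\end{equation}
\end{theorem}

For Strassen's base case we obtain a larger gap, and we find the true cost of the hybrid up to logarithmic factors over a whole range of memory sizes.

\begin{theorem}\label{thm:strassen}
There is a constant $\kappa\ge1$ with the following property. Let $N$ be a power of two and let $k\ge2$ be an integer for which the range
\[
\kappa\,28^k\log N\le M\le N/(16\log N)
\]
is nonempty. There is a hybrid of Strassen's base case and classical halving steps that multiplies $N\times N$ matrices with at most $(7/8)^kN^3$ products and satisfies, for every $M$ in this range,
\[
W(M)=\Omega\left(\frac{N^3}{2^k\log^2N}\right),\qquad
W(M)=O\left(\frac{N^3}{2^k}\right),\qquad
U(M)=O\left(\frac{N^3}{4^k}\right).
\]
If each vertex may be computed twice, the communication cost is $O(N^3/4^k)$.
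\end{theorem}

With $k$ and $M$ as large as allowed, this algorithm must move about $N^{2.792}$ words, while an order-free argument can prove at most about $N^{2.584}$. By the last sentence of the theorem, arguments that allow recomputation have the same limitation.

The gap can be larger still. The \emph{butterfly} is the base case $\mm211=2$ that recovers $a_1b$ and $a_2b$ from $(a_1+a_2)b$ and $(a_1-a_2)b$. It is not fast.

\begin{theorem}\label{thm:max}
For every $\varepsilon>0$ there is an exact fast base case for which the conclusion of Theorem~\ref{thm:all} holds with $\gamma=1/3-\varepsilon$. For the butterfly it holds with $\gamma=1/2$. The latter exponent is optimal: every hybrid of the butterfly, Strassen's base case and classical steps, of recursion depth $t$, has $W/U=O(t\sqrt M)$.
\end{theorem}

We also extend expansion analysis to arbitrary recursion trees. For a nonempty $T\subseteq\{A,B,C\}$, call a base case \emph{$T$-connected} if the union of its encoding or decoding graphs for the matrices in $T$, glued along the products, is connected. For a recursive call $v$ with matrices $A_v,B_v,C_v$, put
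\[
\sigma_T(v)=\min_{X\in T}|X_v|,\qquad \Sigma_T(M)=\sum_{v:\ \sigma_T(v)>M}\sigma_T(v).
\]

\begin{theorem}\label{thm:connected}
Suppose that every base case in the library, exact or approximate, has $m,n,p\ge2$, has no multiply-copied inputs, and is $T$-connected. Then every hybrid satisfies $W\ge U=\Omega(\Sigma_T(M))$. If moreover all three graphs of every base case are connected, then
\[
W=\Theta(U)=\Theta\big(|A|+|B|+|C|+\Sigma_{\{A\}}(M)+\Sigma_{\{B\}}(M)+\Sigma_{\{C\}}(M)\big),
\]
and the depth-first schedule attains this bound.
\end{theorem}

This settles, for example, all hybrids of the Hopcroft--Kerr algorithms \cite{HK71} and Strassen's algorithm.

\subsection{Paper organization}

Section~\ref{sec:prelim} describes the CDAG of a hybrid. Section~\ref{sec:order} relates communication to the order of computation. Section~\ref{sec:construction} constructs the separating hybrids, and Section~\ref{sec:examples} applies the construction to prove Theorems~\ref{thm:all}--\ref{thm:max}. Theorem~\ref{thm:connected} is proved in Section~\ref{sec:expansion}. Section~\ref{sec:discussion} lists limitations and open problems.

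\section{Preliminaries}\label{sec:prelim}

\subsection{Base cases}

An \emph{exact} base case consists of nonzero real linear forms $f_r^A,f_r^B,f_r^C$, for $1\le r\le q$, with
\begin{equation}\label{eq:base}
\sum_{r=1}^q f_r^A(A)\,f_r^B(B)\,f_r^C(C)=\sum_{i,j,l}a_{ij}b_{jl}c_{il}.
\end{equation}
The coefficient of $c_{il}$ expresses that output through the products $f_r^A(A)f_r^B(B)$. In an \emph{approximate} base case, such as that of Bini et al.\ \cite{BCRL79}, the coefficients are rational functions of $\lambda$ and \eqref{eq:base} holds up to $O(\lambda)$.

Product $r$ is \emph{adjacent} to an entry of $X$ if that entry has a nonzero coefficient in $f^X_r$. Let $\Gamma_X$ be the resulting bipartite graph on entries and products. Then $\Gamma_A$ and $\Gamma_B$ are the encoding graphs and $\Gamma_C$ is the decoding graph. An input is \emph{multiply copied} if it is the only entry in the forms of two different products.

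\subsection{The computational graph}

A hybrid is a rooted tree whose nodes are the recursive calls. An internal node $v$ cuts its matrices into contiguous equal blocks according to its base case, and has a child $vr$ for each product $r$. The leaves are scalar multiplications.

We call a position in $A_v$, $B_v$ or $C_v$ a \emph{slot}. Each slot is held by a vertex of the CDAG. Every linear combination is computed by its own binary tree of additions, with the scalar coefficients attached to edges. A combination with one term is a \emph{copy}: it creates no vertex, and its slot is held by the vertex being copied. Different slots of one matrix are held by different vertices.

Fix an internal node $v$, a matrix $X$, and a position $x$ within a block. The \emph{$X$-gadget} of $v$ at $x$ consists of the vertices holding position $x$ in the blocks of $X_v$ and in the matrices $X_{vr}$, together with the additions between them. Gadgets have bounded size, and the $X$-gadgets of one node are disjoint. Let $H_v$ be the union of all gadgets of $v$. For a leaf, $H_v$ consists of the product and its operands.

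\subsection{The depth-first schedule}\label{sec:dfs}

Any operation can be executed with at most three transfers, by reading its operands and writing its result. We call this \emph{unblocked} execution.

Suppose that all base cases have $m,n,p\ge2$, and let $\|v\|=\max_X|X_v|$. This quantity drops by a factor between $4$ and a constant at each level. The depth-first schedule runs a call entirely in fast memory once $\|v\|$ is a small enough constant fraction of $M$, and executes the gadgets of larger calls unblocked. Every call that causes transfers lies within a bounded number of levels below the root or below a call with $\|v\|>M$. The cost is therefore
\begin{equation}\label{eq:dfs}
O\Big(|A|+|B|+|C|+\sum_{v:\ \|v\|>M}\|v\|\Big).
\end{equation}

\section{Communication Cost and the Order of Computation}\label{sec:order}

\subsection{The partition argument}

During a segment $S$, a schedule reads at least $|R_S|-M$ words and writes at least $|W_S|-M$ words, since only $M$ values are in fast memory at either end of the segment. Thus a schedule with order $O$ costs at least $\Pi(O,M)$, as in \cite{BDHS12,BDHLS12}. In particular $U\le W$.

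The order-free bound is insensitive to a few edges. When we delete edges from a CDAG, we keep its inputs, outputs and operations, and an operation needs only its remaining operands.

\begin{proposition}\label{prop:delete}
If deleting $e$ edges leaves a graph with a schedule of cost $W'$ that reads all inputs, then $U\le W'+2e$.
\end{proposition}

\begin{proof}
Take the order of that schedule. In the smaller graph, \eqref{eq:Pi} is at most $W'$. Restoring an edge adds at most one vertex to one set $R_S$ and at most one vertex to one set $W_S$.
\end{proof}

\subsection{Live values}

The following is a form of the wavefront bound of \cite{ERPRS14}.

\begin{proposition}\label{prop:live}
Fix a schedule. Let $\mathcal L_1,\mathcal L_2,\dots$ be families of directed paths, where all the paths are vertex-disjoint and contain no input. Suppose that for each $i$ there is a time when every path in $\mathcal L_i$ has its first vertex computed and its last vertex not computed. Then the schedule writes at least $\sum_i(|\mathcal L_i|-M)$ words.
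\end{proposition}

\begin{proof}
At that time, each path in $\mathcal L_i$ contains a computed vertex with an uncomputed successor. These values cannot be recomputed, and at most $M$ of them are in fast memory. The others have been written. No vertex is counted twice.
\end{proof}

\subsection{Partitions of topological orders}

Restricted to topological orders, the partition argument determines the cost of every hybrid, up to a logarithmic factor in the memory size. The loss in Theorems~\ref{thm:all}--\ref{thm:max} thus comes from discarding this restriction.

\begin{proposition}\label{prop:ordered}
For a hybrid of depth $t\ge1$ and any topological order $O$, there is a schedule that uses $O(tM)$ words of fast memory and moves at most $5\,\Pi(O,M)$ words.
\end{proposition}

\begin{proof}
If $|A|+|B|+|C|\le3M$, use a single segment. Otherwise cut $O$ greedily, closing a segment as soon as $|\partial S|\ge3M$. One operation adds at most three boundary vertices, so every segment has $|\partial S|\le3M+2$. In the greedy case, $\sum_S|\partial S|\le3\Pi(O,M)+6M\le5\Pi(O,M)$.

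For each segment in turn, read $R_S$, execute $S$ in depth-first order, and write $W_S$. Apart from $\partial S$, a value must be kept only while it lies in $H_v$ for an active call $v$. It therefore suffices to show that $|S\cap H_v|=O(M)$.

At each proper ancestor of $v$, choose one block of $A$ adjacent to the product leading to $v$. Following these blocks gives disjoint paths from inputs to all slots of $A_v$. If an $A$-gadget of $v$ meets $S$, one of these paths extends within the gadget to a vertex of $S$, and the extended path contains a vertex of $R_S$. So at most $|R_S|$ of the $A$-gadgets meet $S$. The same holds for $B$, and for $C$ with paths to outputs and $W_S$.
\end{proof}

\section{Hybrid Algorithms with Little Expansion and High Communication Cost}\label{sec:construction}

We build a multiplication from many tall, thin multiplications. In each of these the rows form groups that are almost independent. A few recursive calls take their steps in a different order, and so pass values between the groups. These calls are too small to contribute much expansion. However, each of their operands depends on many slots, and each of their results is needed by many slots. Much of the work on a group is therefore suspended while it waits for its neighbors.

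\subsection{Hubs and routes}

A \emph{route} in a base case is a triple $(a,r,c)$ in which the product $r$ is adjacent to the entry $a$ of $A$ and to the entry $c$ of $C$. For $g\ge1$ and $s\ge2$, a \emph{$(g,s)$-system} consists of the following.
\begin{enumerate}
\item A set of $g$ products, called \emph{hubs}.
\item For each hub, $s$ routes $(a,r,c)$ such that the hub is also adjacent to $a$ and $c$. At least one of them has a product $r$ that is not a hub. No entry or product occurs in two of the $gs$ routes.
\item Two row indices $i\ne i'$ and a product, called the \emph{link}, that is adjacent to entries in both rows $i,i'$ of $A$ and in both rows $i,i'$ of $C$.
\end{enumerate}
Note that $mn/g\ge s$ and $mp/g\ge s$. Put $\beta=q$, except that $\beta=1$ for the butterfly (for which $g=1$). Then $k$ recursive levels create $O(\beta^k)$ distinct encoded blocks of $B$; for the butterfly they are all copies of one block. Define
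\[
\rho=\beta\cdot\frac{mn}{g}\cdot\frac{mp}{g}.
\]

\subsection{The computational graph of the construction}

Fix a base case with a $(g,s)$-system. The parameters are integers $k\ge2$ and $D\ge m$, and powers of two $K_1,K_2$. Let $L=m^D$, and let $w$ be the power of two with $D\le w<2D$. The hybrid has shape
\[
\mm{m^kL}{\ K_1n^{k+1}w}{\ K_2p^{k+1}},
\]
uses classical steps with $d\in\{2,m,n,p\}$, and is built from the top as follows.

\begin{enumerate}
\item Halve the third dimension $\log K_2$ times, and then the inner dimension $\log K_1$ times. The resulting calls are the \emph{panels}. They are indexed by $(j,l)\in[K_1]\times[K_2]$, and their results are summed over $j$ along a complete binary tree.
\item In each panel, apply the base case for $k$ levels. The resulting calls have shape $\mm L{nw}p$ and are indexed by words in $[q]^k$. A call whose word consists only of hubs is a \emph{connector}. All the others are \emph{ordinary}.
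\item Finish each ordinary call by classical steps.
\item In a connector, halve the inner dimension $\log w$ times. This gives calls of shape $\mm Lnp$, numbered $e=0,\dots,w-1$. In call $e$, split the rows into $m$ parts for $(e\bmod D)$ levels, apply the base case once, and finish by classical steps.
\end{enumerate}

Write a row index of a connector $u$ in base $m$, as $z\in[m]^D$. Call $z$ and $z'$ \emph{neighbors} if they differ in exactly one digit, where they take the values $i$ and $i'$. In call $e$, the base case acts on digit number $(e\bmod D)+1$. Every digit occurs, so the link gives the following property.
\begin{equation}\label{eq:link}
\text{If $z$ and $z'$ are neighbors, there is a directed path from row $z'$ of $A_u$ to row $z$ of $C_u$.}
\end{equation}
The total number of rows in all connectors is
\[
Z=K_1K_2\,g^kL.
\]

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
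If $M\le s^{k-2}\,2^{\lfloor2D/m\rfloor}/(4D)$, then $W(M)\ge s^{k-2}Z/(8D)$.
\end{lemma}

\begin{proof}
The components of the neighbor graph on $[m]^D$ are hypercubes. The dimension of the cube containing $z$ is the number of digits of $z$ in $\{i,i'\}$. For uniform $z$ this is binomial with mean $2D/m$. A binomial variable is at least the floor of its mean with probability at least $1/2$ \cite{KB80}. So at least $L/2$ rows lie in cubes of dimension at least $\lfloor2D/m\rfloor$, which we call \emph{large}.

\emph{Many rows are in progress at once.} Fix a schedule, a panel, a connector $u$ in it with word $h_1\cdots h_k$, and a large cube $Q$. A row is \emph{finished} when all its entries in $C_u$ have been computed. Rows finish one at a time, so there is a time $\tau$ when exactly half the rows of $Q$ are finished. Every bisection of a hypercube $Q$ cuts at least $|Q|/2$ edges \cite{Harper64}. Hence at least $|Q|/(2D)$ unfinished rows have a finished neighbor. By \eqref{eq:link}, for each such row $z$ we can choose columns $x_z$ and $y_z$ such that, at time $\tau$,
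\[
A_u(z,x_z)\text{ is computed}\qquad\text{and}\qquad C_u(z,y_z)\text{ is not.}
\]

\emph{Each such row suspends many paths.} For $e=2,\dots,k$, choose a route $(a_e,r_e,c_e)$ of the hub $h_e$, subject to $r_k$ not being a hub. There are at least $s^{k-2}$ choices. We name nodes by their words within the panel, and slots by their nested blocks followed by their position in the innermost block. Each choice gives a directed path in three parts.
\begin{itemize}
\item For $e=1,\dots,k$, it visits slot $(a_{e+1},\dots,a_k;z,x_z)$ of $A_{h_1r_2\cdots r_e}$.
\item In the ordinary call $h_1r_2\cdots r_k$, it passes from slot $(z,x_z)$ of the first operand, through the classical product with indices $(z,x_z,y_z)$, to slot $(z,y_z)$ of the result.
\item For $e=k,\dots,1$, it visits slot $(c_{e+1},\dots,c_k;z,y_z)$ of $C_{h_1r_2\cdots r_e}$.
\end{itemize}
Since $h_e$ is adjacent to $a_e$ for each $e\ge2$, the first vertex of the path is an ancestor of $A_u(z,x_z)$ in the CDAG. So it is computed by time $\tau$. Since $h_e$ is adjacent to $c_e$, the last vertex is a descendant of $C_u(z,y_z)$, and is not computed by time $\tau$. We obtain a family of at least $s^{k-2}|Q|/(2D)$ such paths.

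\emph{All these paths are disjoint,} over all panels, connectors and large cubes. Indeed, a slot on a path determines the panel, the letter $h_1$, the row $z$, and one element of each chosen route. A route is determined by any of its elements, and it determines its hub. So different paths have no slot in common. If a slot on a path is a copy, then it copies the preceding slot of that path. The first slot is not a copy, because $h_1$ is adjacent to at least two entries of $A$. Every vertex of a path is therefore an operation created to compute one of the slots of that path. This proves that the paths are disjoint and contain no input.

By Proposition~\ref{prop:live} and the assumption on $M$, each connector and large cube $Q$ contribute at least $s^{k-2}|Q|/(4D)$ writes. Summing gives the lemma.
\end{proof}

\subsection{The upper bounds}

Let $I=\lceil(\beta/g)^k\rceil$, and let $J$ be the least power of two with $J\ge(mp/g)^k$.

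\begin{lemma}\label{lem:upper}
There is a constant $\kappa_0\ge2$ such that the following holds if
\begin{equation}\label{eq:cond}
M\ge\kappa_0\rho^kw,\qquad L\ge I,\qquad K_1\ge J,\qquad K_2\ge(mn/g)^k.
\end{equation}
\begin{enumerate}
\item[(a)] $U(M)=O(Zw)$.
\item[(b)] A schedule that computes each vertex at most twice moves $O(Zw)$ words.
\item[(c)] $W(M)=O\big(Zw\,(mn/g)^k\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows of a panel are indexed by $[m]^k\times[L]$. Neither the first $k$ levels nor the ordinary calls combine rows with different second coordinates $z\in[L]$. Leave out the connectors and the encoding of $B$. The remaining operations of panel $(j,l)$ then fall into $L$ \emph{slices} $(z,j,l)$. A slice uses $\ell_A=(mn)^knw$ entries of $A$, which do not depend on $l$, and $O(\beta^kw)$ encoded values of $B$, which do not depend on $z$. It produces $\ell_C=(mp)^kp$ results. It also sends one row to, and receives one row from, each of $g^k$ connectors. Depth-first evaluation of a slice needs $O(\ell_A+\ell_C)$ words of working space.

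Delete the $O(Z)$ edges that leave the results of the connectors. The remaining graph can be computed in four stages.

\emph{Stage 1.} Encode $B$ through the first $k$ levels of every panel, unblocked. This costs $O(K_1K_2\beta^kw)$, which is $O(Zw)$ because $L\ge(\beta/g)^k$.

\emph{Stage 2.} Divide $[L]$ into at most $2L/I$ groups of size at most $I$, and divide $[K_1]$ into consecutive intervals of length $J$. Each interval is a subtree of the summation tree. For each group and interval, read the at most $IJ\ell_A$ entries of $A$ that they use, and keep them in fast memory. Then for each $l\in[K_2]$, go through the indices $j$ of the interval. For each $j$, read the encoded values of $B$ for panel $(j,l)$, and evaluate the slices of the group, writing the rows sent to connectors as they appear. Add the results along the summation tree, and write the at most $I\ell_C$ sums at the end of the interval.

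Each result needs $O(1+\log J)=O(k)$ partial sums at a time. The memory used is thus
\[
O(IJ\ell_A+\beta^kw+kI\ell_C)=O(\rho^kw),
\]
where we used $k\le(mn/g)^k$. This fixes $\kappa_0$. The average number of words moved per slice is
\[
O\left(\frac{\ell_A}{K_2}+\frac{\beta^kw}{I}+g^kw+\frac{\ell_C}{J}\right)=O(g^kw).
\]
There are $K_1K_2L$ slices, so the stage costs $O(Zw)$.

\emph{Stage 3.} Execute the connectors unblocked. Each has $O(Lw)$ operations, so the cost is $O(Zw)$.

\emph{Stage 4.} Complete the sums over $j$, unblocked. There are fewer additions than sums written in Stage~2.

Proposition~\ref{prop:delete} now gives (a).

To compute the original CDAG, run Stage~3 before Stage~2, and let each slice read its $g^kp$ values from the connectors. This requires the first operands of the connectors in advance. For (b), obtain them by a preliminary run of Stage~2 restricted to their ancestors. For (c), compute and store, unblocked, the matrix $A_v$ of every node whose word consists of between $1$ and $k$ hubs. Stage~2 then reads these values instead of computing them. The additional cost per panel is $O\big(L\ell_A\sum_{e\ge0}(g/mn)^e\big)=O(L\ell_A)$, and $K_1K_2L\ell_A=O(Zw(mn/g)^k)$.
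\end{proof}

\begin{corollary}\label{cor:gap}
If a base case has a $(g,s)$-system, then the conclusion of Theorem~\ref{thm:all} holds for it with $\gamma=\log_\rho s$.
\end{corollary}

\begin{proof}
Take $D=m\lceil\log M\rceil$, let $K_1=K_2$ be the least power of two that is at least $M$, and let $k$ be the largest integer with $\kappa_0\rho^kw\le M$. All dimensions are polynomial in $M$. For large $M$ we have $k\ge2$ and $2^{\lfloor2D/m\rfloor}\ge M^2\ge4DM$. Also, $I$, $J$ and $(mn/g)^k$ are at most $2\rho^k\le M$, and $L\ge M$. So both lemmas apply, and $W/U=\Omega(s^k/D^2)$. Finally, $s^k=\Theta((M/\log M)^\gamma)$, and $\gamma\le1/2$ because $\rho\ge s^2$.
\end{proof}

\section{The Communication Costs of Some Hybrid Algorithms}\label{sec:examples}

We now exhibit $(g,s)$-systems. Table~\ref{tab} collects the resulting exponents.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
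\hline
Base case & Shape & $g$ & $s$ & $\rho$ & Gap exponent $\gamma$\\\hline\hline
Hopcroft--Kerr & $\mm323=15$ & 1 & 2 & 810 & $0.103\ldots$\\\hline
Bini et al. & $\mm322=10$ & 1 & 2 & 360 & $0.117\ldots$\\\hline
Strassen & $\mm222=7$ & 2 & 2 & 28 & $0.208\ldots$\\\hline
Tall and dense, $m$ even & $\mm m22=7m/2$ & 1 & $2m$ & $14m^3$ & tends to $1/3$\\\hline
Butterfly & $\mm211=2$ & 1 & 2 & 4 & $1/2$\\\hline
\end{tabular}
\caption{Exponents attained in \eqref{eq:gap} by hybrids of one base case with classical steps. Only the last is proved to be the largest possible for its base case.}
\label{tab}
\end{table}

\subsection{An arbitrary exact fast base case}

Say that a product \emph{serves} the output $c_{il}$ if it is adjacent to $c_{il}$, to an entry in row $i$ of $A$, and to an entry in column $l$ of $B$. Setting the other rows of $A$ and the other columns of $B$ to zero expresses $\sum_ja_{ij}b_{jl}$ through the products that serve $c_{il}$. This bilinear form has rank $n$, so there are at least $n$ of them. Since $q<mnp$, some product $h$ serves two different outputs $c_{il}$ and $c_{i'l'}$.

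Passing to $C^{\mathsf T}=B^{\mathsf T}A^{\mathsf T}$ exchanges $m$ and $p$ and does not change the CDAGs of the hybrids. We may therefore assume $i\ne i'$. Let $a_{ij}$ and $a_{i'j'}$ be adjacent to $h$. The product $h$ contributes terms containing $a_{ij}$ to the output $c_{i'l'}$, which does not depend on $a_{ij}$. These terms must cancel, so some product $r\ne h$ is adjacent to both $a_{ij}$ and $c_{i'l'}$. The routes
\[
(a_{ij},r,c_{i'l'})\qquad\text{and}\qquad(a_{i'j'},h,c_{il})
\]
form a $(1,2)$-system, with $h$ as both hub and link. In either orientation $\rho\le q\,mnp\max\{m,p\}$, and Corollary~\ref{cor:gap} gives Theorem~\ref{thm:all}. The first row of Table~\ref{tab} is a special case.

\subsection{Bini's algorithm}

The preceding argument uses exactness, but here a system can be read off directly. In the first base case listed in \cite[Appendix A.1]{BDHLS12}, product~1 is adjacent to $a_{11},a_{22},c_{11},c_{22}$, and product~3 is adjacent to $a_{11}$ and $c_{11}$. Take product~1 as hub and link, with routes $(a_{11},3,c_{11})$ and $(a_{22},1,c_{22})$.

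\subsection{Strassen's algorithm}

The base case \cite{Strassen69} is
\begin{align*}
P_1&=(a_{11}+a_{22})(b_{11}+b_{22}), & P_5&=(a_{11}+a_{12})b_{22}, & c_{11}&=P_1+P_4-P_5+P_7,\\
P_2&=(a_{21}+a_{22})b_{11}, & P_6&=(a_{21}-a_{11})(b_{11}+b_{12}), & c_{12}&=P_3+P_5,\\
P_3&=a_{11}(b_{12}-b_{22}), & P_7&=(a_{12}-a_{22})(b_{21}+b_{22}), & c_{21}&=P_2+P_4,\\
P_4&=a_{22}(b_{21}-b_{11}), &&& c_{22}&=P_1-P_2+P_3+P_6.
\end{align*}
It has a $(2,2)$-system with link $P_1$. The hub $P_5$ has routes $(a_{11},P_3,c_{12})$ and $(a_{12},P_7,c_{11})$. The hub $P_2$ has routes $(a_{21},P_6,c_{22})$ and $(a_{22},P_4,c_{21})$. Thus $\rho=28$.

To prove Theorem~\ref{thm:strassen}, take $\kappa=2\kappa_0$ and
\[
L=2^D=N/2^k,\qquad K_1=L/(2w),\qquad K_2=L/2.
\]
All three dimensions then equal $N$, and $Zw=N^3/4^{k+1}$. Since the range of $M$ is nonempty, $L\ge16\cdot14^k\log^2N$. Hence $D\ge2$, and \eqref{eq:cond} holds throughout the range. The hypothesis of Lemma~\ref{lem:lower} reads $M\le N/(16D)$, which also holds. Each call at depth $k$ in a panel uses at most the classical number of products, so the total is at most $(7/8)^kN^3$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the remaining assertions.

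\subsection{Tall base cases and the butterfly}

For even $m$, using Strassen's algorithm on $m/2$ pairs of rows gives $\mm m22=7m/2$. Change bases by means of
\[
AB=G_1^{-1}\big[(G_1AG_2)(G_2^{-1}BG_3)\big]G_3^{-1}.
\]
Every coefficient of the new base case is a nonzero rational function of $G_1,G_2,G_3$. For a generic choice, every product is therefore adjacent to every entry. Take any product as hub and link, and use $2m$ other products to match the entries of $A$ with those of $C$. This is a $(1,2m)$-system, with $\gamma=\log(2m)/\log(14m^3)$. This tends to $1/3$ as $m$ grows.

For the butterfly, take the first product as hub and link, with routes $(a_1,1,c_1)$ and $(a_2,2,c_2)$. Here $\rho=4$ and $\gamma=1/2$.

It remains to prove the last assertion of Theorem~\ref{thm:max}. We adapt the geometric embedding of \cite{ITT04}. In each base case of that library, the products can be assigned to distinct triples $(i,j,l)$ so that each product is adjacent to its own $a_{ij}$, $b_{jl}$ and $c_{il}$. This is immediate for the classical steps and the butterfly. For $P_1,\dots,P_7$, use $111$, $211$, $112$, $221$, $122$, $212$, $121$.

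Identify the matrices of each child with the blocks of its parent named by its triple. This labels every slot by an entry of $A$, $B$ or $C$. In these base cases a copy has the same label as the slot it copies. So we may give each vertex the label of the slot for which it is created. The $F$ scalar products of the hybrid correspond to distinct triples $(i,j,l)$. The product $(i,j,l)$ is reached from the input $a_{ij}$ through vertices labeled $a_{ij}$, and likewise from $b_{jl}$. It reaches the output $c_{il}$ through vertices labeled $c_{il}$. If the product lies in $S$, all three labels therefore occur in $\partial S$.

By the Loomis--Whitney inequality \cite{LW49}, a set of $F'$ triples has at least $F'^{2/3}$ points in one of its projections to the coordinate planes. So a set $S$ containing $F'$ products has $|\partial S|\ge F'^{2/3}$. Let $F_0=\lceil(3M)^{3/2}\rceil$. If $F\ge F_0$, any order can be cut into $\lfloor F/F_0\rfloor$ segments with $|\partial S|\ge3M$. If $F<F_0$, we use $|A|+|B|+|C|\ge F^{2/3}$. In both cases $U=\Omega(F/\sqrt M)$.

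Finally, $q\ge\max\{mn,np,mp\}$ for each base case, so $|X_v|$ is at most the number of leaves below $v$. Each level of the tree thus has $O(F)$ operations, and unblocked execution gives $W=O(tF)$. Theorem~\ref{thm:max} follows.

\section{Expansion Properties of Hybrids with Connected Base Graphs}\label{sec:expansion}

We now assume the hypotheses of Theorem~\ref{thm:connected}. We compare the densities of a set at successive levels, as in \cite{BDHS12,BDHLS12}, and pass between the three graphs through the products, as in \cite{SHS15}. The new ingredient is a distribution on products that suits all three graphs at once. It permits an induction on the recursion tree that needs no regularity. For a base case, write $N^*=\max\{mn,np,mp\}$.

\subsection{A distribution on the products}

\begin{lemma}\label{lem:dist}
Every base case with $m,n,p\ge2$ has a probability distribution $\pi$ on its products with the following properties.
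\begin{enumerate}
\item[(i)] For each $X$, the probability of each component of $\Gamma_X$ equals the fraction of the entries of $X$ in that component.
\item[(ii)] $\pi(r)<1/N^*$ for every $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose one component from each of $\Gamma_A,\Gamma_B,\Gamma_C$. Let $\mathcal Q$ be the set of products in all three, and let $\mathcal D$ be the set of triples $(i,j,l)$ whose entries $a_{ij},b_{jl},c_{il}$ lie in them. Set all variables outside the three components to zero in \eqref{eq:base}. This shows that the products in $\mathcal Q$ compute $\sum_{\mathcal D}a_{ij}b_{jl}c_{il}$, up to $O(\lambda)$ in the approximate case. In particular, $\mathcal Q$ is nonempty if $\mathcal D$ is. Give each product in $\mathcal Q$ probability $|\mathcal D|/(mnp|\mathcal Q|)$. Doing so for every choice of components defines $\pi$ and gives (i).

For (ii), by symmetry it suffices to show that $|\mathcal D|<p|\mathcal Q|$ when $\mathcal D$ is nonempty. Suppose that $d$ entries of $A$ occur in $\mathcal D$. Their coefficients in the computed trilinear form are bilinear forms in $B$ and $C$. These forms are linearly independent, since at $\lambda=0$ they are nonzero and have disjoint supports. They lie in the span of $|\mathcal Q|$ forms of rank one. Hence $|\mathcal D|\le pd\le p|\mathcal Q|$.

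Suppose equality holds. Then the two spans coincide, so a nontrivial combination of the $d$ forms has rank one. In the approximate case, scale its coefficients by a power of $\lambda$ so that they are finite and not all zero at $\lambda=0$, and set $\lambda=0$. Since $|\mathcal D|=pd$, we obtain in both cases a form $\sum_{i,j}y_{ij}\sum_{l=1}^pb_{jl}c_{il}$ of rank at most one, with $(y_{ij})\ne0$. But its rank is $p\cdot\operatorname{rank}(y_{ij})\ge2$, a contradiction.
\end{proof}

Since the library is finite, there are constants $\theta<1$ and $\bar N$ with $N^*\pi(r)\le\theta$ and $N^*\le\bar N$ for all its base cases. Write $\sigma=\sigma_T$. For an internal node $v$ and each child $vr$,
\begin{equation}\label{eq:size}
4\,\sigma(vr)\le\sigma(v)\le\bar N\sigma(vr)\qquad\text{and}\qquad \pi(r)\,\sigma(v)\le\theta\,\sigma(vr).
\end{equation}

\subsection{Expansion of a recursive call}

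No input of a base case is multiply copied, and no output is a copy because $n\ge2$. Hence, for each vertex, the nodes $u$ whose sets $H_u$ contain it lie on one root-to-leaf path. Let $G_v$ be the union of the $H_u$ over the subtree of $v$. Then $G_v$ and $G_{v'}$ are disjoint whenever the two subtrees are.

Fix a set $S$ of operations, and let $\mu_X(v)$ be the fraction of the slots of $X_v$ held by vertices of $S$.

\begin{lemma}\label{lem:expand}
There is a constant $\kappa_1$ such that, for all $S$, all nodes $v$ and all $X\in T$,
\[
\sigma(v)\,\mu_X(v)\big(1-\mu_X(v)\big)\le\kappa_1\,|\partial S\cap G_v|.
\]
\end{lemma}

\begin{proof}
Put
\[
b(v)=|\partial S\cap H_v|,\qquad \nu(v)=\mu_X(v)(1-\mu_X(v)),\qquad \delta(v)=\max_{Y,Y'\in T}|\mu_Y(v)-\mu_{Y'}(v)|.
\]
Let $v$ be internal and let $Y\in T$. There are at least $\sigma(v)/\bar N$ disjoint $Y$-gadgets of $v$. The fraction of them that meet $\partial S$ is thus at most $\eta=\bar Nb(v)/\sigma(v)$. An edge with exactly one end in $S$ has its tail in $\partial S$. So in every other gadget, membership in $S$ is constant on each component of $\Gamma_Y$. Averaging over the gadgets, and using Lemma~\ref{lem:dist}(i), gives
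\begin{equation}\label{eq:means}
\Big|\mu_Y(v)-\sum_r\pi(r)\mu_Y(vr)\Big|\le\eta.
\end{equation}
It also gives $|\mu_Y(vr)-\mu_Y(vr')|\le\eta$ whenever $r$ and $r'$ lie in one component of $\Gamma_Y$.

By $T$-connectivity, any two products are joined by a chain of distinct products in which consecutive ones lie in one component of some $\Gamma_Y$, $Y\in T$. We follow the chain, changing the graph at most once at each product, and obtain
\[
\max_{r,r'}|\mu_X(vr)-\mu_X(vr')|\le q\eta+\sum_r\delta(vr).
\]
Let $\bar\mu=\sum_r\pi(r)\mu_X(vr)$. The difference $\bar\mu(1-\bar\mu)-\sum_r\pi(r)\nu(vr)$ is the variance of $\mu_X(vr)$ under $\pi$, so it is at most the maximum above. The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Together with \eqref{eq:means}, this yields
\begin{align*}
\nu(v)&\le(q+1)\eta+\sum_r\delta(vr)+\sum_r\pi(r)\nu(vr),\\
\delta(v)&\le2\eta+\sum_r\pi(r)\delta(vr).
\end{align*}
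Define $\Phi(v)=\sigma(v)\big(\nu(v)+\frac{2\bar N}{1-\theta}\,\delta(v)\big)$ and $\theta'=(1+\theta)/2<1$. By \eqref{eq:size}, for a constant $\kappa_2$,
\[
\Phi(v)\le\kappa_2\,b(v)+\theta'\sum_r\Phi(vr).
\]
At a leaf, $\sigma=1$, $\nu=0$ and $\delta\le b$, so the same inequality holds with an empty sum. Unrolling, $\Phi(v)$ is at most $\kappa_2\sum_u\theta'^{\,\operatorname{dist}(v,u)}b(u)$, where $u$ ranges over the subtree of $v$. Each vertex is counted at most once at each distance. The lemma follows with $\kappa_1=\kappa_2/(1-\theta')$.
\end{proof}

\subsection{From expansion to communication}

Let $\Lambda=48\bar N\max\{1,\kappa_1\}$. If the root has $\sigma\le\Lambda M$, then by \eqref{eq:size} only boundedly many nodes have $\sigma>M$. In that case $\Sigma_T(M)=O(|A|+|B|+|C|)=O(U)$.

Otherwise, let $\mathcal F$ be the set of nodes with $\sigma\le\Lambda M$ whose parents have $\sigma>\Lambda M$. Their subtrees are disjoint, and each of them has $\sigma>\Lambda M/\bar N$. Summing \eqref{eq:size} over $r$ gives $\sigma(v)\le\theta\sum_r\sigma(vr)$. So the nodes above $\mathcal F$ contribute at most $\frac{\theta}{1-\theta}\Lambda M|\mathcal F|$ to $\Sigma_T(M)$. The subtree of each node of $\mathcal F$ contributes $O(M)$. It therefore suffices to prove $M|\mathcal F|\le2U$.

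Fix $X\in T$. A matrix $X_v$ is held either entirely by inputs or entirely by operations. At most $(|A|+|B|)/M\le U/M$ nodes of $\mathcal F$ are of the first kind. Let $\mathcal F'$ be the set of the others, and suppose it is nonempty. Give a set $S$ of operations the weight $\sum_{v\in\mathcal F'}\mu_X(v)$. The total weight is $|\mathcal F'|$, and each operation weighs at most $1/4$. Any order can thus be cut into segments of weight between $1/4$ and $3/4$, and there are at least $|\mathcal F'|$ of them. In each segment every $\mu_X(v)$, $v\in\mathcal F'$, is at most $3/4$. Lemma~\ref{lem:expand} gives
\[
|\partial S|\ge\frac1{\kappa_1}\cdot\frac{\Lambda M}{\bar N}\cdot\frac14\cdot\frac14\ge3M.
\]
Hence $U\ge M|\mathcal F'|$, which proves $U=\Omega(\Sigma_T(M))$. If all three graphs are connected, we apply this with each singleton $T$. The sum in \eqref{eq:dfs} is at most $\Sigma_{\{A\}}+\Sigma_{\{B\}}+\Sigma_{\{C\}}$, so the depth-first schedule matches the bound. This completes the proof of Theorem~\ref{thm:connected}.

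The theorem also covers hybrids whose two largest graphs are both disconnected in some calls. Bini's algorithm has two forms of shape $\mm322=10$, one with $\Gamma_A$ disconnected and one with $\Gamma_C$ disconnected \cite[Appendix A.1]{BDHLS12}. Both are $\{A,C\}$-connected and have no multiply-copied inputs. By Theorem~\ref{thm:connected} and \eqref{eq:dfs}, every hybrid of the two, of depth $t$, has $W=\Theta(10^t/M^{\log_610-1})$ for $M<6^t$.

\section{Discussion and Open Problems}\label{sec:discussion}

Under the connectivity and copying assumptions of Theorem~\ref{thm:connected}, expansion gives the communication cost of a hybrid whatever its recursion tree. Once classical splitting may be interleaved freely with an exact fast base case, it can be off by a power of $M$. A tight analysis of all hybrids must therefore use the precedence constraints. By Proposition~\ref{prop:ordered}, partitions that respect them suffice, up to a logarithmic factor in the memory size.

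\subsection{Limitations of the results}

The separating hybrids are designed to be expensive. They show what a general lower bound must account for, and we do not suggest that hybrids used in practice behave this way. Our lower bounds concern a fixed CDAG without recomputation, and Lemma~\ref{lem:upper}(b) shows that Lemma~\ref{lem:lower} needs this assumption. We do not claim that Theorem~\ref{thm:connected} is tight when one matrix is much larger than the other two and its base graphs are disconnected.

\subsection{The size of the gap}

Classical steps violate several hypotheses of Theorem~\ref{thm:connected} at once. We do not know whether a polynomial gap occurs for hybrids of the six forms of Bini's algorithm alone. We also do not know the largest gap for Strassen's base case, or whether fast base cases with classical steps can exceed the exponent $1/3$. In our construction the limit $1/3$ comes from reading the $q^k$ encoded blocks of $B$.

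\subsection{Parallel case}

Lemma~\ref{lem:lower} relies on one fast memory having to hold the suspended work of many row groups. On a distributed-memory machine, different processors could hold different groups while they wait. We therefore expect these hybrids to trade words moved against synchronization, and we leave that trade-off open.

\end{document}
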